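# A short proof of the predictive Gaussian approximation of the posterior distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortini and Petrone showed that, when a Bayesian predictive rule is a martingale, the posterior distribution of its limit is almost surely asymptotically Gaussian, with a covariance computed from the past predictive updates. We give a short, self-contained proof that invokes no central limit theorem. The future updates are standardized by the observed covariance from the start. The Gaussian target is then deterministic, and the textbook argument for independent summands applies after one truncation. The same proof covers their Gaussian approximation for online gradient descent.

## 1. Introduction

In the *predictive approach* to Bayesian statistics, one specifies how each observation is forecast from the previous ones, and the posterior distribution describes uncertainty about the limit of these forecasts. Fortini and Petrone [13] review this approach. The central new result of their paper, Proposition 2.6, builds on [11] and [12]. It approximates the posterior distribution by a Gaussian law that can be computed from the forecasts alone.

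Our main aim is to prove that result in full and by elementary means. A second aim is to obtain the results on online gradient descent in [13], Propositions 5.2 and 5.3, from the same argument.

### 1.1. Basic ideas and paper overview

The proof in [13] has four stages:

1. The Cramér–Wold device reduces the problem to one dimension.
2. A strong law for tail series gives the limit of the rescaled sum of the squared future updates.
3. Crimaldi's almost sure conditional central limit theorem ([8], Theorem 2.2) gives a Gaussian limit, with a random covariance $U$ that depends on the whole sample path.
4. A second strong law and properties of stable convergence allow $U$ to be replaced by a statistic $V_n$.

Most of the work lies in the theorem quoted at the third stage.

Later papers treat other predictive rules. Parametric martingale posteriors are studied in [9] and [19] through martingale central limit theorems of the kind collected in [14], and generalizations of such theorems are used in [1] for almost conditionally identically distributed sequences. The theorem in [10] allows a drift; it assumes convergence of the tail sums of squares and treats the estimated covariance separately. We know of no earlier proof of Proposition 2.6 that does not rest on a martingale central limit theorem.

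*Standardizing first.* Given the first $n$ observations, $U$ is still random, but $V_n$ is a constant. We therefore multiply the future updates by $\sqrt n\,V_n^{-1/2}$ at once. They remain martingale differences, and the $m$th of them has conditional covariance close to $w_mI$, where

$$
w_m=\frac{n}{m-1}-\frac nm,\qquad \sum_{m>n}w_m=1 .
$$

These weights are *deterministic*. So we can compare the $m$th update with the fixed law $\mathcal N_k(0,w_mI)$ and add up the errors, as in the proof of Lyapunov's theorem for independent summands. Of the four stages above, only the strong law $V_n\to U$ is still needed.

*Sources of the tools.* The individual devices are classical, and our contribution is their arrangement. Term-by-term comparison is due to Lindeberg [18]. Its use for martingales, together with stopping, goes back to Lévy [17]; see also Billingsley [5] and Brown [7]. Our Lemma A1.1 is an elementary inequality in the spirit of Jakubowski's principle of conditioning [15], with a truncation like the one in Lenglart's inequality [16]. The strong law for $V_n$ is part of Lemma 2 of [2], and our last step is a special case of Theorem 2 of Blackwell and Dubins [6]. We prove all of these in the form we need.

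Section 2 states the main result and Section 3 treats gradient descent. The proofs are in the Supplement that follows Section 4. They use the martingale convergence theorems, Kronecker's lemma and the continuity theorem for characteristic functions.

### 1.2. Preliminaries and notation

We work on a probability space with a filtration $(\mathcal G_n)_{n\ge0}$. We write $\mathcal L(\cdot\mid\mathcal G_n)$ for a regular conditional distribution and $E_n$ for the corresponding expectation. Convergence of probability measures is weak convergence. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. For a positive semidefinite matrix $V$, we let $V^{-1/2}$ be the symmetric inverse square root if $V$ is invertible, and $0$ otherwise.

## 2. Predictive updates and the posterior distribution

### 2.1. The Gaussian approximation

Let $(X_n)_{n\ge1}$ be real random variables, with $\mathcal G_n=\sigma(X_1,\dots,X_n)$ and $\mathcal G_0$ trivial. The *predictive rule* is the sequence $P_n=\mathcal L(X_{n+1}\mid\mathcal G_n)$. The sequence $(X_n)$ is *conditionally identically distributed* (c.i.d.) if $(P_n(A))_{n\geq0}$ is a martingale for every Borel set $A$. Exchangeable sequences have this property.

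For a c.i.d. sequence, $P_n$ converges almost surely to a random probability measure $\tilde F$ [4], which is the object of inference. We write $P_n(t)$ and $\tilde F(t)$ for the distribution functions. For a grid $\mathbf t=(t_1,\dots,t_k)$, we write $P_n(\mathbf t)$ and $\tilde F(\mathbf t)$ for the column vectors of their values. The *predictive updates* are

$$
\Delta_{t,n}=P_n(t)-P_{n-1}(t),\qquad \Delta_{\mathbf t,n}=P_n(\mathbf t)-P_{n-1}(\mathbf t).
$$

**Theorem 2.1** (Fortini and Petrone [13], Proposition 2.6). *Let $(X_n)_{n\ge1}$ be c.i.d. and let $\mathbf t\in\mathbb R^k$. Assume that*

$$
\sum_{n\ge1}n^2E(\Delta_{t_j,n}^4)<\infty\quad(j=1,\dots,k),
\qquad
n^2E_{n-1}(\Delta_{\mathbf t,n}\Delta_{\mathbf t,n}^T)\to U_{\mathbf t}\quad\text{a.s.},
$$

*where $U_{\mathbf t}$ is a positive definite random matrix. Put $V_{n,\mathbf t}=\frac1n\sum_{m=1}^n m^2\Delta_{\mathbf t,m}\Delta_{\mathbf t,m}^T$. Then, almost surely, $V_{n,\mathbf t}\to U_{\mathbf t}$ and*

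$$
\mathcal L\Big(\sqrt n\,V_{n,\mathbf t}^{-1/2}\big(\tilde F(\mathbf t)-P_n(\mathbf t)\big)\,\Big|\,X_1,\dots,X_n\Big)\to\mathcal N_k(0,I).
$$

In words, for large $n$ the posterior distribution of $\tilde F(\mathbf t)$ is approximately $\mathcal N_k(P_n(\mathbf t),V_{n,\mathbf t}/n)$.

*Remark.* The statement in [13] has two further hypotheses, which our proof does not use. One is $\mathbb P(X_1\in\{t_1,\dots,t_k\})=0$. The other is $E(\sup_n\sqrt n|\Delta_{t_j,n}|)<\infty$. The latter follows in any case from the fourth moment condition, by bounding a supremum by a sum as in the proof of Lemma 10 of [3].

### 2.2. A martingale formulation

Only the martingale property of the forecasts matters, so we prove the result in the following form.

**Theorem 2.2.** *Let $(M_n)_{n\ge0}$ be an $\mathbb R^k$-valued martingale with respect to any filtration $(\mathcal G_n)_{n\ge0}$, converging a.s. to $\tilde M$. Put $\Delta_n=M_n-M_{n-1}$ and $V_n=\frac1n\sum_{m=1}^n m^2\Delta_m\Delta_m^T$. Assume that*

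$$
\sum_{n\ge1}n^2E|\Delta_n|^4<\infty \tag{2.1}
$$

*and that, for a positive definite random matrix $U$,*

$$
Q_n:=n^2E_{n-1}(\Delta_n\Delta_n^T)\to U\quad\text{a.s.} \tag{2.2}
$$

*Then, almost surely:*

i) $V_n\to U$;

ii) $\mathcal L\big(\sqrt n\,V_n^{-1/2}(\tilde M-M_n)\mid\mathcal G_n\big)\to\mathcal N_k(0,I)$.

*Remark.* The unstandardized limit, which comes first in [13], is now a consequence. Fix a sample path on which i) and ii) hold, and take the image of the law in ii) under the matrix $V_n^{1/2}$. This matrix is eventually invertible and converges to $U^{1/2}$. Since it is $\mathcal G_n$-measurable, we obtain

$$
\mathcal L\big(\sqrt n(\tilde M-M_n)\mid\mathcal G_n\big)\to\mathcal N_k(0,U)\quad\text{a.s.} \tag{2.3}
$$

## 3. Recursive algorithms: online gradient descent

Section 5.2 of [13] interprets online logistic regression as a predictive rule. Let $g(x,\beta)=e^{x^T\beta}/(1+e^{x^T\beta})$ for $x,\beta\in\mathbb R^d$. Starting from a possibly random $\beta_0$, set

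$$
\beta_n=\beta_{n-1}+\frac{Y_n-g(X_n,\beta_{n-1})}{n\log2}\,X_n ,
\qquad
\mathcal G_n=\sigma(\beta_0,X_1,Y_1,\dots,X_n,Y_n).
$$

Given $\mathcal G_{n-1}$, the feature vector $X_n$ has a fixed law $P_X$. Given $\mathcal G_{n-1}$ and $X_n$, the label $Y_n$ is Bernoulli with mean $g(X_n,\beta_{n-1})$. Define

$$
U(\beta)=\frac1{(\log2)^{2}}\int xx^Tg(x,\beta)\big(1-g(x,\beta)\big)\,P_X(dx)
$$

and $V_n=\frac1n\sum_{m=1}^n m^2(\beta_m-\beta_{m-1})(\beta_m-\beta_{m-1})^T$.

**Proposition 3.1** ([13], Propositions 5.2 and 5.3). *Suppose that $P_X$ has bounded support and is not concentrated on a proper linear subspace. Then, almost surely, $\beta_n$ converges to a limit $\tilde\beta$, $V_n\to U(\tilde\beta)$, and*

$$
\mathcal L\big(\sqrt n\,V_n^{-1/2}(\tilde\beta-\beta_n)\mid\mathcal G_n\big)\to\mathcal N_d(0,I),
\qquad
\mathcal L\big(\sqrt n(\tilde\beta-\beta_n)\mid\mathcal G_n\big)\to\mathcal N_d(0,U(\tilde\beta)).
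$$

## 4. Final remarks

The hypotheses of Theorem 2.1 already control the conditional moments of the updates, which is what a one-step Taylor expansion needs. The route through [8] first converts them into a statement about realized squares, and the direct argument skips that conversion. It also gives an explicit error bound at each sample size, inequality (A3) below. When only the realized squares are known to converge, or when the predictive rule has a drift, the results of [8] and [10] apply and Theorem 2.2 does not replace them.

## Supplement

### A1. Preliminary results

For complex numbers in the unit disc, $|\prod z_m-\prod c_m|\le\sum|z_m-c_m|$. We need a version in which the $z_m$ are random and adapted.

**Lemma A1.1.** *Let $n<N$. For $n<m\le N$, let $Z_m$ be a $\mathcal G_m$-measurable complex random variable and $c_m$ a constant, with $|Z_m|\le1$ and $|c_m|\le1$. Put $a_m=|E_{m-1}Z_m-c_m|$. Then, almost surely,*

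$$
\Big|E_n\prod_{m=n+1}^NZ_m-\prod_{m=n+1}^Nc_m\Big|\le 3\,E_n\Big(1\wedge\sum_{m=n+1}^Na_m\Big).
$$

*Proof.* For $n\le m\le N$, put

$$
Y_m=Z_{n+1}\cdots Z_m\,c_{m+1}\cdots c_N,\qquad A_m=a_{n+1}+\dots+a_m ,
$$

where empty products are $1$ and $A_n=0$. We must bound $|E_n(Y_N-Y_n)|$. We have $|Y_m|\le1$. Also $|E_{m-1}(Y_m-Y_{m-1})|\le a_m$, because $Y_m-Y_{m-1}$ is $Z_m-c_m$ times a $\mathcal G_{m-1}$-measurable factor of modulus at most one.

Let $\tau$ be the largest $m\le N$ with $A_m\le1$. Since $\{\tau\ge m\}=\{A_m\le1\}\in\mathcal G_{m-1}$,

$$
|E_n(Y_\tau-Y_n)|
=\Big|E_n\sum_{m=n+1}^N\mathbf 1_{\{\tau\ge m\}}E_{m-1}(Y_m-Y_{m-1})\Big|
\le E_nA_\tau\le E_n(1\wedge A_N).
$$

Moreover $|Y_N-Y_\tau|\le2\cdot\mathbf 1_{\{A_N>1\}}\le2(1\wedge A_N)$. The two bounds together give the claim. $\square$

### A2. Proofs for Section 2

*Proof of Theorem 2.2.* i) Each entry of

$$
\sum_{m=1}^n\frac{m^2\Delta_m\Delta_m^T-Q_m}{m}
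$$

is a martingale with second moment at most $\sum_m m^2E|\Delta_m|^4<\infty$, so it converges a.s. By Kronecker's lemma, $V_n-\frac1n\sum_{m\le n}Q_m\to0$ a.s. Now (2.2) gives $V_n\to U$ a.s.

ii) *Standardization.* Fix $n\ge1$. Put $C_n=V_n^{-1/2}$ and $W_n=\sqrt n\,C_n(\tilde M-M_n)$. For $m>n$, put

$$
\xi_m=\sqrt n\,C_n\Delta_m,\qquad w_m=\frac n{m(m-1)} .
$$

Then $\sum_{m>n}\xi_m=W_n$, $\sum_{m>n}w_m=1$ and $w_m\le1/n$. Define

$$
\varepsilon_n=\sup_{m>n}\Big\|\frac{m-1}{m}\,C_nQ_mC_n-I\Big\|,
\qquad
\kappa_n=\|C_n\|^4\sum_{m>n}m^2E_{m-1}|\Delta_m|^4 .
$$

Both tend to zero a.s. Indeed $C_n\to U^{-1/2}$ by i), $Q_m\to U$ by (2.2), and the series $\sum_m m^2E_{m-1}|\Delta_m|^4$ has finite mean by (2.1).

Under the conditional law given $\mathcal G_{m-1}$, the matrix $C_n$ is a constant, so no integrability of $C_n$ is required. Hence

$$
E_{m-1}\xi_m=0,\qquad
\big\|E_{m-1}(\xi_m\xi_m^T)-w_mI\big\|\le w_m\varepsilon_n,\qquad
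\sum_{m>n}E_{m-1}|\xi_m|^4\le\kappa_n . \tag{A1}
$$

Taking traces gives $\sum_{m>n}E_{m-1}|\xi_m|^2\le k(1+\varepsilon_n)$. By the Cauchy–Schwarz inequality,

$$
\sum_{m>n}E_{m-1}|\xi_m|^3\le\sqrt{k(1+\varepsilon_n)\kappa_n}. \tag{A2}
$$

*Comparison with the Gaussian law.* Fix $s\in\mathbb R^k$, and take $Z_m=e^{is^T\xi_m}$ and $c_m=e^{-w_m|s|^2/2}$ in Lemma A1.1. Recall that $|e^{ix}-1-ix+x^2/2|\le|x|^3/6$ for real $x$, and $|e^{-y}-1+y|\le y^2/2$ for $y\ge0$. With (A1), these give

$$
a_m=|E_{m-1}Z_m-c_m|\le\frac{|s|^2}2\,w_m\varepsilon_n+\frac{|s|^3}6\,E_{m-1}|\xi_m|^3+\frac{|s|^4}8\,w_m^2 .
$$

Summing over $m$ and using (A2),

$$
\sum_{m>n}a_m\le(1+|s|^4)R_n,\qquad\text{where }\ R_n=\varepsilon_n+\sqrt{k(1+\varepsilon_n)\kappa_n}+\frac1n .
$$

As $N\to\infty$, the two products in the lemma converge to $e^{is^TW_n}$ and $e^{-|s|^2/2}$. By bounded convergence,

$$
\big|E_ne^{is^TW_n}-e^{-|s|^2/2}\big|\le3(1+|s|^4)\,E_n(1\wedge R_n)\quad\text{a.s.} \tag{A3}
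$$

Here $s\mapsto E_ne^{is^TW_n}$ is the characteristic function of $\mathcal L(W_n\mid\mathcal G_n)$. Outside a single null set, (A3) holds for all $n$ and all $s\in\mathbb Q^k$, and therefore, by continuity, for all $s\in\mathbb R^k$.

*Passage to the limit.* Since $R_n\to0$ a.s., the variables $\rho_n=1\wedge\sup_{j\ge n}R_j$ decrease to zero a.s. Thus $(E_n\rho_n)_{n\geq1}$ is a nonnegative supermartingale whose mean tends to zero. It converges a.s., and its limit is zero by Fatou's lemma. As $1\wedge R_n\le\rho_n$, almost surely the right side of (A3) tends to zero for every $s$. The continuity theorem, applied on each such sample path, gives ii). $\square$

*Proof of Theorem 2.1.* Apply Theorem 2.2 to the bounded martingale $M_n=P_n(\mathbf t)$. Condition (2.2) is assumed, and (2.1) holds because $|\Delta_{\mathbf t,n}|^4\le k\sum_j\Delta_{t_j,n}^4$.

It remains to check the known fact (see [4]) that the limit of $M_n$ is $\tilde F(\mathbf t)$. For bounded continuous $f$, the bounded martingale $\int f\,dP_n$ converges a.s. to $\int f\,d\tilde F$. So, for $H\in\mathcal G_n$, the finite measures $A\mapsto E(\mathbf 1_HP_n(A))$ and $A\mapsto E(\mathbf 1_H\tilde F(A))$ give the same integral to every such $f$, and hence coincide. Thus $P_n(\mathbf t)=E_n\tilde F(\mathbf t)$. This converges a.s. to $\tilde F(\mathbf t)$, because $\tilde F$ is a measurable function of $(X_n)_{n\ge1}$. $\square$

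### A3. Proofs for Section 3

*Proof of Proposition 3.1.* The increments $\Delta_n=\beta_n-\beta_{n-1}$ satisfy $E_{n-1}\Delta_n=0$ and $|\Delta_n|\le K/n$ for a constant $K$. Hence $M_n=\beta_n-\beta_0$ is an $L^2$-bounded martingale, so it converges a.s., and (2.1) holds.

The function $U(\cdot)$ is continuous by bounded convergence, so $Q_n=U(\beta_{n-1})\to U(\tilde\beta)$ a.s. The limit is positive definite, because $0<g<1$ and $P_X\{x:u^Tx\ne0\}>0$ for every $u\ne0$. Theorem 2.2 and (2.3) give the result. $\square$
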